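# Bernoulli and Gauss Agree on the MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support of a Bernoulli-Gaussian signal can be estimated by the marginal-MAP, which is the Bayes estimator, or by the joint-MAP, which solves an $\ell_0$-penalized least squares problem. Barbault, Kowalski and Soussen gave conditions for a re-parametrized joint-MAP to share a minimizer with the marginal-MAP, and left open when these conditions can be met. We study this question for operators with independent, uniformly distributed unit columns. We give a new explicit re-parametrization for which the two estimators are exactly equal with high probability, as soon as the number of measurements exceeds the expected sparsity by a polylogarithmic factor. No lower bound on the nonzero amplitudes is required. The result covers a regime where both estimators miss the true support and where the earlier re-parametrization provably fails.

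*Keywords:* Bernoulli-Gaussian prior, marginal likelihood, $\ell_0$ regularization path, random operators

*2020 MSC:* 62J07, 62F15

## 1. Introduction

Many acquisition systems are described by the linear model

$$\mathbf y=\mathbf H\mathbf x+\mathbf e, \tag{1}$$

with a known operator $\mathbf H\in\mathbb R^{M\times N}$, a sparse source $\mathbf x$ and a noise $\mathbf e\sim\mathcal N(0,\sigma_e^2\mathbf I_M)$. Under the Bernoulli-Gaussian (BG) prior, two Maximum *a Posteriori* (MAP) estimators of the support are in use (Champagnat et al., 1996). The marginal-MAP integrates the amplitudes out and returns the most probable support. The joint-MAP optimizes them, which leads to $\ell_0$-penalized ridge regression (Soussen et al., 2011; Herzet and Drémeau, 2014). Exact large-scale solvers exist for the latter problem (Hazimeh et al., 2021), so one would like to know when they also return the most probable support.

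The two criteria differ by a log-determinant. For orthonormal columns this term is proportional to the size of the support, and the estimators differ only by a threshold (see, e.g., Turek et al., 2011). George and Foster (2000) obtained an exact calibration for general designs, but under the $g$-prior, which ties the law of the amplitudes to $\mathbf H$. For independent Gaussian amplitudes, Narisetty and He (2014) compared the log-determinant with an $\ell_0$ penalty up to constant factors, in a regime where the posterior concentrates on the true support. For the different problem of sampling the BG posterior at every noise level, Kumar et al. (2026) use about $k^{3/2}$ Gaussian measurements, where $k$ is the expected sparsity.

The closest work is that of Barbault et al. (2024). Their Theorem 2.1 bounds the marginal-MAP criterion by a joint-MAP criterion whose hyper-parameter $\kappa(\lambda)$ depends on $\|\mathbf H\|$. Equality holds only when the selected columns are orthogonal with norm $\|\mathbf H\|$. Their Theorem 2.4 gives sufficient conditions for a support to minimize both criteria. These conditions involve all competing supports, and whether any support satisfies them is left open.

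*Contributions.* We prove exact agreement of the two estimators for a typical operator with normalized columns, which may be strongly underdetermined. Section 2 introduces explicit hyper-parameters $\kappa_m$ and states the main result, Theorem 2.1. Except with probability $(k/M)^{1/4}$ times a polylogarithmic factor, the marginal-MAP is the unique joint-MAP for one of the $\kappa_m$, and a rule without any determinant identifies it. Proposition 2.2 shows that this agreement is not explained by support recovery, and that $\kappa(\lambda)$ does not achieve it. Section 3 derives the theorem from two lemmas on the margin by which a minimizer beats its competitors.

## 2. The Bernoulli-Gaussian model and its MAP estimators

In the BG model, $x_n=q_nr_n$, where the variables $q_n\sim\mathcal B(p)$ and $r_n\sim\mathcal N(0,\sigma_r^2)$ are independent. We set

$$k=pN,\qquad \lambda=\log\frac{1-p}{p},\qquad \alpha=\frac{\sigma_e^2}{\sigma_r^2},\qquad \ell=2+\log\frac{MN}{\alpha},$$

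and assume throughout that $p\le 1/2$, $k\ge1$ and $\alpha\le1$.

### 2.1. Three criteria

*Joint-MAP and marginal-MAP.* For $\mathbf q\in\{0,1\}^N$, let $\Gamma_y(\mathbf q)=\sigma_e^2\mathbf I_M+\sigma_r^2\mathbf H\,\mathrm{Diag}[\mathbf q]\,\mathbf H^T$. In the notation of Barbault et al. (2024), the two criteria are

$$\mathcal J_0(\mathbf q;\kappa)=\tfrac12\mathbf y^T\Gamma_y(\mathbf q)^{-1}\mathbf y+\kappa\|\mathbf q\|_0,\qquad \mathcal M_0(\mathbf q;\lambda)=\mathcal J_0(\mathbf q;\lambda)+\tfrac12\log|\Gamma_y(\mathbf q)|. \tag{2}$$

Their re-parametrization is $\kappa(\lambda)=\lambda+\frac12\log(1+L/\alpha)$, with $L=\|\mathbf H\mathbf H^T\|$.

*Calibrated joint-MAP.* We replace $L$ by the unique solution $\eta_m\in(0,1]$ of

$$\frac mM\,\eta=(\alpha+\eta)(1-\eta). \tag{3}$$

This is the Marchenko-Pastur fixed point equation, known in multiuser detection from Tse and Hanly (1999). The number $\eta_m$ is the effective energy of a new column once $m$ columns have been selected. We define

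$$\kappa_m=\lambda+\tfrac12\log\Big(1+\frac{\eta_m}{\alpha}\Big),\qquad \mathcal J_\star(\mathbf q)=\tfrac12\mathbf y^T\Gamma_y(\mathbf q)^{-1}\mathbf y+\sum_{0\le m<\|\mathbf q\|_0}\kappa_m. \tag{4}$$

Equation (3) reads $m/M=\alpha/\eta+1-\alpha-\eta$. Hence $\eta_0=1$ and $0\le\eta_m-\eta_{m+1}\le1/M$. The $\kappa_m$ decrease with $m$, and they depend on $\mathbf H$ only through its size.

### 2.2. Common minimizers

From now on, the columns of $\mathbf H$ are independent and uniform on the unit sphere of $\mathbb R^M$, and $\mathbf H$, $\mathbf x$, $\mathbf e$ are independent. Almost surely, distinct supports give distinct matrices $\Gamma_y$, so the difference of their criterion values is a nonconstant polynomial in $\mathbf e$. The minimizers are thus almost surely unique. We denote that of $\mathcal M_0(\cdot\,;\lambda)$ by $\mathbf q^{\mathcal M}$.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf x$ be drawn from the BG model, or be any fixed signal such that*

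$$\|\mathbf x\|_0\le k\ell,\qquad \|\mathbf x\|_\infty^2\le4\ell\sigma_r^2. \tag{5}$$

*Then, with probability at least $1-\ell^{C_0}(k/M)^{1/4}$:*

1. *$\mathbf q^{\mathcal M}$ is the unique global minimizer of $\mathcal J_\star$;*
2. *$\mathbf q^{\mathcal M}$ is the unique global minimizer of $\mathcal J_0(\cdot\,;\kappa_m)$ for $m=\|\mathbf q^{\mathcal M}\|_0$.*

The marginal-MAP therefore lies on the regularization path of the joint-MAP. To find it, one solves the joint-MAP problem for each $\kappa_m$ and keeps the solution with the smallest $\mathcal J_\star$. The requirement on $M$ is linear in $k$ up to logarithms, while $M\ge k$ is already needed for $k$ columns to be linearly independent.

Two estimators agree trivially when both recover the true support. The next result rules out this explanation.

**Proposition 2.2.** *Let $\mathbf x$ be drawn from the BG model, with $N\ge2M$ and $\alpha\le1/\ell$. With probability at least $1-\ell^{C_0}(k/M)^{1/4}-2\exp(-ck\sqrt{\alpha/\ell})$, where $c>0$ is absolute, $\mathbf q^{\mathcal M}$ is not the support of $\mathbf x$ and does not minimize $\mathcal J_0(\cdot\,;\kappa(\lambda))$.*

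For instance, let $k\to\infty$ with $M\sim k^{1.1}$, $N\sim k^2$ and $\sigma_r^2/\sigma_e^2=\sqrt k$. With probability tending to one, the common minimizer sought in Theorem 2.4 of Barbault et al. (2024) does not exist for $\kappa(\lambda)$, and it does exist for one of the $\kappa_m$.

## 3. Margins of the minimizers

We assume that $M\ge k\ell^{4C_0}$, since the statements above are empty otherwise. We write $a\lesssim b$ when $a\le\ell^Cb$ for an absolute constant $C$ that does not depend on $C_0$. Supports are identified with subsets of $\{1,\dots,N\}$. For a criterion $\mathcal C$, define

$$\operatorname{mar}_{\mathcal C}(S)=\min_{S'\ne S}\frac{\mathcal C(S')-\mathcal C(S)}{\sqrt{|S\triangle S'|}}. \tag{6}$$

Let $\operatorname{mar}(\mathcal C)$ be the value of (6) at the minimizer, and let $\delta_\star=(k/M)^{1/4}M^{-1/2}$. The next two lemmas are proved in Appendix A.

**Lemma 3.1** (small margins are rare)**.** *For $\mathcal C\in\{\mathcal J_\star,\mathcal M_0\}$ and $1/M\le\delta\le2\delta_\star$,*

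$$\mathbb P(\operatorname{mar}(\mathcal C)\le\delta)\lesssim\delta\sqrt M.$$

The proof starts from the isolation argument of Mulmuley et al. (1987), which moves one variable at a time. Used alone, that argument pays for every variable near the selection threshold. We gain because a global minimizer has few such variables: otherwise their correlations would allow an improvement. This mechanism is known as a pseudogap in the physics of spin glasses (Palmer and Pond, 1979; Müller and Wyart, 2015), where Le Doussal et al. (2012) studied the jumps of the ground state by the replica method.

**Lemma 3.2** (disagreement is controlled by small margins)**.** *Let $S^\star$ and $S^{\mathcal M}$ minimize $\mathcal J_\star$ and $\mathcal M_0$. Then*

$$\mathbb P(S^\star\ne S^{\mathcal M})\lesssim\mathbb P\big(\min\{\operatorname{mar}(\mathcal J_\star),\operatorname{mar}(\mathcal M_0)\}\le2\delta_\star\big)+\frac1M.$$

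The difficulty here is that both supports depend on $\mathbf H$. Thanks to (3), the increments of $\mathcal M_0-\mathcal J_\star$ are, up to a small error, divergences of small vector fields on the space of operators. An integration by parts in the spirit of Stein (1981) then replaces a union bound over supports.

Theorem 2.1 follows from these lemmas. A BG signal violates (5) with probability at most $(e/\ell)^{k\ell}+2Ne^{-2\ell}\le1/M$, so we may fix $\mathbf x$. The first assertion is obtained with $\delta=2\delta_\star$. For the second, let $m=|S^\star|$. Since the $\kappa_i$ decrease, every $S\ne S^\star$ satisfies

$$\mathcal J_0(S;\kappa_m)-\mathcal J_0(S^\star;\kappa_m)\ge\mathcal J_\star(S)-\mathcal J_\star(S^\star)>0.$$

## 4. Conclusion

For a typical normalized operator with a nearly linear number of measurements, the Bayes estimator of the support is exactly a joint-MAP estimator. The appropriate hyper-parameter is governed by the load $m/M$ rather than by $\|\mathbf H\|$.

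Several questions remain. We do not claim that the exponent $1/4$ is optimal, and we have not optimized the power of $\ell$. The theorem selects $\kappa_m$ from the data, and does not say whether one value fixed in advance would suffice. Highly correlated operators are not covered.

## Appendix A. Proofs

### Appendix A.1. Notation and standard facts

We drop boldface and rescale so that $\sigma_e=1$. The signal $x$ is fixed, satisfies (5) and has support $S^\circ$. Set

$$\varrho=\sqrt{k/M},\qquad K=k\ell^3,\qquad \bar t=\sqrt{kM}.$$

The letters $c,C$ denote positive absolute constants, and $\tilde O(b)$ is a quantity whose norm is $\lesssim b$. We write $o(1)$ for $\tilde O(\varrho^{1/2})$. The constant $C_0$ is chosen last, so $\ell$ is large and each $o(1)$ is below any required power of $1/\ell$. An event is *negligible* if its probability is at most $e^{-A\ell}$, where $A$ can be made arbitrarily large by enlarging the constants $C$.

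*Ridge fits.* Let $H_S$ gather the columns $h_j$, $j\in S$, and let $\Pi_S$ be the projector onto their span. Define

$$G_S=(I+\alpha^{-1}H_SH_S^T)^{-1},\quad P_S=I-G_S,\quad \eta(S)=\tfrac1M\operatorname{tr}G_S,\quad D(S)=-\tfrac12\log|G_S|.$$

Adding a column lowers $\eta(S)$ by at most $1/M$. The quantity $E(S)=\frac12y^TG_Sy$ is the minimum of $\frac12\|y-Hw\|^2+\frac\alpha2\|w\|^2$ over vectors $w$ supported in $S$. We call the minimizer $x^S$. Its residual is $z_S=G_Sy$.

For disjoint $B$ and $R$, let $\Sigma=\alpha I+H_R^TG_BH_R$. Block elimination gives

$$\begin{aligned}E(B\cup R)-E(B)&=\min_w\big\{\tfrac12w^T\Sigma w-w^TH_R^Tz_B\big\},& z_{B\cup R}&=z_B-G_BH_Rx_R^{B\cup R},\\ D(B\cup R)-D(B)&=\tfrac12\log|\Sigma/\alpha|,& G_{B\cup R}&=G_B-G_BH_R\Sigma^{-1}H_R^TG_B,\end{aligned} \tag{A.1}$$

and the minimum is attained at $w=x_R^{B\cup R}$.

*Criteria.* Below, a *criterion* is $\mathcal J_\star$ or $\mathcal M_0$ plus a term $\sum_{j\in S}f_j$, where $f$ belongs to $\mathcal O=\{f:\|f\|_\infty<M^{-1/2}\}$. We write it as $\mathcal C=E+\Lambda$, or as $\mathcal C^f$ to display $f$. The increment $\Lambda(B\cup j)-\Lambda(B)$ equals

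$$f_j+\kappa_{|B|}\qquad\text{or}\qquad f_j+\lambda+\tfrac12\log(1+u/\alpha),\quad u=h_j^TG_Bh_j. \tag{A.2}$$

It lies in $[\lambda-1,\ell]$ and does not increase with $B$. A *near-minimizer* is a support $S$ with $\mathcal C(S)\le\min\mathcal C+1$. When one minimizer must be selected, we take the first in a fixed order.

*Concentration.* A 1-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ (Lévy's inequality; Vershynin, 2018, Theorem 5.1.4). The projection of $h_j$ onto a fixed $d$-dimensional space has squared norm below $d/(2M)$ with probability at most $e^{-d/16}$ (Dasgupta and Gupta, 2003, Lemma 2.2).

Let $|U|\le t\le\bar t$. Fix $0\preceq G\preceq I$ and a matrix $F$ with at most $t$ columns. For any constant $A$ there is $C$ such that, except with probability $e^{-At\ell}$,

$$\big\|H_U^TGH_U-\tfrac{\operatorname{tr}G}{M}I\big\|\le C\sqrt{t\ell/M},\qquad \|H_U^TF\|\le C\sqrt{t\ell/M}\,\|F\|. \tag{A.3}$$

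For $\mathcal N(0,I/M)$ columns, this follows from Bernstein's inequality and Gaussian tails on nets of size $9^t$. Normalizing those columns multiplies them by $1+O(\sqrt{t\ell/M})$, which preserves (A.3).

*The event $\Omega$.* Let $\Omega$ be the event on which:

- $M/2\le\|e\|^2\le2M$ and $\max_j|h_j^Te|\le C\sqrt\ell$;
- $\|H_U^TH_U-I\|\le C\sqrt{|U|\ell/M}$ whenever $|U|\le\bar t$;
- $\frac12\|\Pi_{S\cup S^\circ}e\|^2\le m\log(N\ell/m)+Ck\ell^2$ for every $S$, where $m=|S|$.

Its complement is negligible. For the last item, use $\mathbb P(\chi_d^2/2\ge s)\le(1+\ell)^{d/2}e^{-s\ell/(1+\ell)}$ with $d\le m+k\ell$, together with $\binom Nm\le(eN/m)^m$.

Since $P_B=H_B(\alpha I+H_B^TH_B)^{-1}H_B^T$, disjoint sets $B,T$ of size at most $2K$ satisfy, on $\Omega$,

$$\|P_BH_T\|\lesssim\varrho,\qquad \|H_T^TG_BH_T-I\|\lesssim\varrho. \tag{A.4}$$

*Change of measure.* Fix $U$ and $w\in\mathbb R^U$, and let $e'=e+H_Uw$. Given $H$, the likelihood ratio of $e'$ with respect to $e$ has second moment $\exp\|H_Uw\|^2$. By Cauchy-Schwarz, for any set $\mathcal E$,

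$$\mathbb P\big(\|H_U\|^2\le2,\ (H,e')\in\mathcal E\big)\le \exp(\|w\|^2)\;\mathbb P\big((H,e)\in\mathcal E\big)^{1/2}. \tag{A.5}$$

The set $\mathcal E$ may depend on auxiliary independent variables. At the price (A.5), we may thus treat $H_U$ as independent of $e'$ and of the other columns.

### Appendix A.2. Auxiliary lemmas

**Lemma A.1.** *On $\Omega$, the following hold for all criteria.*

*(i) If $\mathcal C(S)\le\min\mathcal C+|S|+1$, then $|S|\le K$ and $\|z_S-e\|+\|x^S-x\|\lesssim\sqrt k$.*

*(ii) Let $S$ minimize a criterion, and let $S'\neq S$ be a near-minimizer of a possibly different one. With $T=S\triangle S'$, $t=|T|$ and $S_0=S\cap S'$,*

$$\|x^S-x^{S'}\|+\|z_S-z_{S'}\|+\|z_S-z_{S_0}\|+\|H_T^Tz_{S_0}\|\lesssim\sqrt t.$$

*Proof.* (i) Let $m=|S|$ and $U=S\cup S^\circ$. We have $E(S)\ge\frac12\|z_S\|^2$ and $\mathcal C(S^\circ)\le\frac12\|e\|^2+3k\ell^2$. As $z_S-e=H(x-x^S)$ lies in the span of $H_U$,

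$$\tfrac12\|\Pi_Uz_S\|^2+(\lambda-2)m\le\tfrac12\|\Pi_Ue\|^2+Ck\ell^2.$$

With $\lambda\ge\log(N/2k)$, this gives $m(\log\frac{m}{2k\ell}-2)\le Ck\ell^2$, so $m\le K$. The same display then bounds $\|z_S-e\|\le\|\Pi_Uz_S\|+\|\Pi_Ue\|$. The bound on $x^S-x$ follows because $H_U$ is well conditioned.

(ii) Optimality gives $E(S)-E(S\cup S')\le\ell t$ and $E(S')-E(S)\le\ell t+1$. The ridge objective on $S\cup S'$ has Hessian at least $I/2$. Hence $x^S$ and $x^{S'}$ are within $C\sqrt{\ell t}$ of $x^{S\cup S'}$, which bounds the first two terms. The vectors $x^S_{S\setminus S_0}$ and $x^{S'}_{S'\setminus S_0}$ are, up to sign, subvectors of $x^S-x^{S'}$. The last two bounds then follow from (A.1) with $B=S_0$. ∎

For a criterion and an index $j$, set $y_{(j)}=y-x_jh_j$ and

$$F_j(v)=\min\big\{\tfrac12v^TG_Bv+\Lambda(B):\ j\notin B,\ |B|\le K\big\}.$$

**Lemma A.2.** *Fix $f\in\mathcal O$. Outside a negligible event, for all $j$ and all $s^2\le\bar t$,*

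$$F_j(y_{(j)}+sh_j)-F_j(y_{(j)})=s\,h_j^Te+\tfrac12s^2+o(1)(1+s^2), \tag{A.6}$$

*and every near-minimizer satisfies $\|x^S-x\|_\infty\le C_1\sqrt\ell$, with $C_1$ absolute.*

*Proof.* Fix $s$. Let $e'=e+sh_j$ and $v=y_{(j)}+sh_j$, let $B$ attain $F_j(v)$, and set $\zeta=G_Bv-e'$. The vector $\zeta$ depends only on $e'$ and on the columns other than $h_j$. Comparing $B$ with $S^\circ\setminus j$ as in Lemma A.1 gives, on $\Omega$,

$$\|\zeta\|\le2\|\Pi_{B\cup S^\circ}e'\|+C\sqrt K=o(1)\sqrt M.$$

By Lévy's inequality and (A.5), $|h_j^T\zeta|\le C\|\zeta\|\sqrt{(s^2+\ell)/M}$ outside a negligible event. By Fubini's theorem and Markov's inequality, the values of $s$ violating this bound have measure at most $1/M$, again outside a negligible event. The left side of (A.6) is a minimum of finitely many quadratics in $s$, with derivative $h_j^Te+s+h_j^T\zeta$ almost everywhere. Integration yields (A.6).

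For a near-minimizer $S$, take $s=x_j-x_j^S$, which is allowed by Lemma A.1. Then

$$F_j(y_{(j)}+sh_j)-1\le\mathcal C(S)\le\min\mathcal C+1\le F_j(y_{(j)})+\tfrac\alpha2x_j^2+\ell+1.$$

With (5) and (A.6), this forces $|s|\le C_1\sqrt\ell$. ∎

We now move the linear term along a random circle. Let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^N$, independent of each other and of everything else. For $\theta\in[0,2\pi)$, put $f_\theta=\delta(\xi\cos\theta+\xi'\sin\theta)$. Two supports *tie* at $\theta$ if both minimize $\mathcal C^{f_\theta}$. The next lemma is an elementary form of Rice's formula.

**Lemma A.3.** *Let $\mathcal C$ be any deterministic function on a family of supports, let $\delta>0$, and let $\mathcal U\subset\mathbb R^N$ be open. Let $\nu(S,S')$ be the expected number of $\theta$ at which $f_\theta\in\mathcal U$ and $S,S'$ tie. Let $\mathcal T_a(S,S')$ be the event that $f_0\in\mathcal U$, that $S$ and $S'$ are the unique best and second best supports for $\mathcal C^{f_0}$, and that their values differ by at most $a$. Then*

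$$\nu(S,S')\le6\delta\sqrt{|S\triangle S'|}\ \liminf_{a\to0}\frac{\mathbb P(\mathcal T_a(S,S'))}{a}.$$

*Moreover, the expected number of supports that minimize some $\mathcal C^{f_\theta}$ is at most $13N^{3/2}$.*

*Proof.* Let $v=\mathbf 1_{S'}-\mathbf 1_S$, $t=\|v\|^2$ and $\Delta=\mathcal C(S')-\mathcal C(S)$. The sinusoid $v^Tf_\theta$ has a Rayleigh amplitude, so on average it takes the value $-\Delta$ exactly $2e^{-\Delta^2/(2\delta^2t)}$ times. The component of $f_\theta$ orthogonal to $v$ is stationary and independent of this sinusoid. Therefore $\nu=2e^{-\Delta^2/(2\delta^2t)}p_0$, where $p_0$ is the probability, given $v^Tf_0=-\Delta$, that $f_0\in\mathcal U$ and no support is better than $S$.

No three vertices of the cube are collinear, so under this conditioning no third support has the same value as $S$, almost surely. The event defining $p_0$ may thus be described by strict inequalities. The density of $v^Tf_0$ at $-\Delta$ is $e^{-\Delta^2/(2\delta^2t)}/(\delta\sqrt{2\pi t})$, and Fatou's lemma gives the first claim.

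Now take $\mathcal U=\mathbb R^N$. If the two best values are within $a$, then for some $j$ the best values with and without $j$ are within $a$. Their difference is $\delta\xi_j$ plus an independent term, so this has probability at most $Na/\delta$. The expected number of ties is thus at most $6N^{3/2}$. Finally, if several supports are minimizers along the circle, each takes part in a tie. ∎

Let $\mathcal W=\{j:|x_j|\le C_1\sqrt\ell\}$, a deterministic set. We call $S$ *regular* if $|S|\le K$, $S^c\subset\mathcal W$, and the following two properties hold.

**(R1)** For all $1\le t\le\bar t$, all $U\subset S^c$ with $|U|\le t$, and all $B\subset S$ with $|S\setminus B|\le t$,

$$\|H_U^TG_BH_U-\eta(B)I\|+\|H_U^TG_BH_{S\setminus B}\|\le C\sqrt{t\ell/M},\qquad \|H_U^TP_Bz_B\|\le C\sqrt{t\ell/M}\,\|P_Bz_B\|.$$

**(R2)** For all disjoint $U_1,U_2\subset S^c$ of equal size $d\in[\ell^2,\bar t/2]$, at least $d/2$ indices $j\in U_2$ satisfy $\|H_{U_1}^TG_Sh_j\|^2\ge d/(8M)$.

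**Lemma A.4.** *Let $0\le\delta\le2\delta_\star$ and $\mathcal C\in\{\mathcal J_\star,\mathcal M_0\}$. Outside a negligible event, for every $\theta$, we have $f_\theta\in\mathcal O$ and all minimizers of $\mathcal C^{f_\theta}$ are regular.*

*Proof.* Gaussian tails give $f_\theta\in\mathcal O$ for all $\theta$. A minimizer at $\theta$ is then a near-minimizer at the closest point of a grid of mesh $1/N$. Lemmas A.1 and A.2 give $|S|\le K$ and $S^c\subset\mathcal W$.

Fix $U\subset\mathcal W$ with $|U|\le t$. Let $\mathcal P_U$ be the family of supports that minimize some $\mathcal C^{f_\theta}$ among the supports disjoint from $U$. It contains every unrestricted minimizer disjoint from $U$. Its expected size is at most $13N^{3/2}$, by Lemma A.3 if $\delta>0$ and by uniqueness if $\delta=0$.

The family $\mathcal P_U$, and $G_B$ and $z_B$ for $B$ disjoint from $U$, depend only on $H_{U^c}$, $\xi$, $\xi'$ and $e'=e+H_Ux_U$. Suppose first that $H_U$ is independent of these variables. We apply (A.3) to each $S\in\mathcal P_U$ and to each of the at most $(N+1)^t$ sets $B$. The total failure probability is at most $e^{-At\ell}$, with $A$ as large as we wish. Since $\|x_U\|^2\le C_1^2t\ell$, this bound survives (A.5) and a union over $U$ and $t$. As $\|H_{S\setminus B}\|\le2$ on $\Omega$, (R1) follows.

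For (R2), take $U=U_1\cup U_2$ and condition also on $H_{U_1}$. Consider a $d$-dimensional space containing the range of $G_SH_{U_1}$. Under independence, the probability that more than $d/2$ columns of $H_{U_2}$ have squared projection below $d/(2M)$ on this space is at most $2^de^{-d^2/32}$. Because $d\ge\ell^2$, this also survives (A.5) and the union bounds. On $\Omega$, the smallest singular value of $G_SH_{U_1}$ is at least that of $(I-\Pi_S)H_{U_1}$, hence at least $1/2$. This proves (R2). ∎

### Appendix A.3. Proof of Lemma 3.1

For $|S|\le K$, let $\mu(S)=\kappa_{|S|}$ in the case of $\mathcal J_\star$, and $\mu(S)=\lambda+\frac12\log(1+\eta(S)/\alpha)$ in the case of $\mathcal M_0$. The *selection threshold* is

$$\tau(S)=\sqrt{2(\alpha+\eta(S))\mu(S)}\in[0.4,\,2\sqrt\ell].$$

It does not depend on $f$. Throughout, $M^{-1/2}\le\epsilon\lesssim\varrho$.

**Step 1: few inactive columns are near the threshold.** *On $\Omega$, a regular minimizer $S$ of a criterion satisfies*

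$$\#\{j\notin S:\ |h_j^Tz_S|\ge\tau(S)-2\epsilon\}\lesssim\epsilon^2M. \tag{A.7}$$

Suppose that this set contains disjoint sets $U_1,U_2$ of size $d\in[\ell^2,\bar t/2]$, and let $U=U_1\cup U_2$. Let $\sigma_j$ be the sign of $h_j^Tz_S$. Define a matrix on $U$ by $J_{ij}=\sigma_i\sigma_jh_i^TG_Sh_j$ for $i\ne j$, and $J_{ii}=0$. By (R1), there is $1\le L_1\lesssim1$ with $|J_{ij}|\le L_1/\sqrt M$ and $\|J\|\le L_1\sqrt{d/M}$.

For $R\subset U$, bound $E(S\cup R)$ by choosing $w_j=\sigma_j\tau(S)/(\alpha+\eta(S))$ in (A.1). Bound $\Lambda(S\cup R)-\Lambda(S)$ by the sum of the single increments, each equal to $\mu(S)+\tilde O(M^{-1/2})$. The leading terms cancel by the definition of $\tau(S)$. Optimality of $S$ thus gives, for some $\epsilon'\lesssim\epsilon$,

$$\epsilon'\,\mathbf 1^Tv+v^TJv\ge0\qquad\text{for all }v\in\{0,1\}^U. \tag{A.8}$$

By multilinearity, (A.8) holds on $[0,1]^U$.

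We test (A.8) with a sparse random vector, as in one-sided discrepancy bounds (Bollobás and Scott, 2006). Let $\vartheta=(192L_1)^{-2}$. Let $a$ have independent $\mathcal B(\vartheta)$ entries on $U_1$ and vanish elsewhere. Put $X_j=(Ja)_j$, let $b$ be the indicator of $\{j\in U_2:X_j<0\}$, and take $v=a+\vartheta b$. Then

$$\mathbb E\,\mathbf 1^Tv\le2\vartheta d,\qquad \mathbb E\,v^TJv\le3\vartheta^2d\|J\|-\vartheta\sum_{j\in U_2}\mathbb E|X_j|.$$

By (R2), at least $d/2$ of the $X_j$ have variance $s_j^2\ge\vartheta d/(16M)$. If $\vartheta d\ge16L_1^2$, their fourth central moments are at most $3s_j^4+s_j^2L_1^2/M\le4s_j^4$. Hölder's inequality then gives $\mathbb E|X_j|\ge\frac12\mathbb E|X_j-\mathbb EX_j|\ge s_j/4$. Substituting in (A.8) yields $\sqrt{\vartheta d/M}\le128\epsilon'$. This is impossible for $d=\lceil\ell^C\epsilon^2M\rceil\le\bar t/2$ with $C$ large, which proves (A.7).

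**Step 2: ties involve columns near the threshold.** *On $\Omega$, let $S\ne S'$ be regular minimizers of one criterion, with $|S|\le|S'|$ and $t=|S\triangle S'|$. Then at least $t/4$ indices $j\in S'\setminus S$ satisfy*

$$\big||h_j^Tz_S|-\tau(S)\big|\le\epsilon_t:=\ell^{C_2}\sqrt{t/M}, \tag{A.9}$$

*with $C_2$ absolute.*

Write $S_0=S\cap S'$, $T_1=S\setminus S'$, $T_2=S'\setminus S$ and $T=T_1\cup T_2$. Applying (R1) to both supports gives

$$H_T^TG_{S_0}H_T=\eta(S)I+\tilde O(\sqrt{t/M}).$$

The vector $b=H_T^Tz_{S_0}$ has norm $\lesssim\sqrt t$ by Lemma A.1. By (A.1), uniformly in $R\subset T$,

$$\mathcal C(S_0\cup R)-\mathcal C(S_0)=\sum_{j\in R}d_j+\tilde O\big(t^{3/2}M^{-1/2}\big),\qquad d_j=\frac{\tau(S)^2-b_j^2}{2(\alpha+\eta(S))}.$$

Compare each of $T_1$ and $T_2$ with $R=\{j:d_j<0\}$, and add the two inequalities. We obtain $\sum_{j\in T}|d_j|\lesssim t^{3/2}M^{-1/2}$. Since $\tau(S)\ge0.4$, the same bound holds for $\sum_{j\in T}\big||b_j|-\tau(S)\big|$.

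Moreover, $H_{T_2}^Tz_S-b_{T_2}=-H_{T_2}^TG_{S_0}H_{T_1}x^S_{T_1}$ has $\ell_1$ norm $\lesssim t^{3/2}M^{-1/2}$. As $|T_2|\ge t/2$, Markov's inequality gives the claim.

**Step 3: moving one column.** Let $\mathcal C$ now include the linear term $f_0$. For $j\in\mathcal W$ and $0<a\le1$, let $\mathcal A_j(a,\epsilon)$ be the event that:

- $\Omega$ holds and $f_0\in\mathcal O$;
- $\mathcal C$ has a unique minimizer $S$, with $j\notin S$ and $\big||h_j^Tz_S|-\tau(S)\big|\le\epsilon$;
- some $S'\ni j$ satisfies $\mathcal C(S')\le\mathcal C(S)+a$.

We claim that

$$\sum_{j\in\mathcal W}\mathbb P(\mathcal A_j(a,\epsilon))\lesssim a\epsilon M. \tag{A.10}$$

*Conditioning.* Let $e'=e+x_jh_j$. We condition on the data $\mathcal G$ formed by $e'$, $f_0$ and the columns other than $h_j$. They determine $y$, the best support $S$ avoiding $j$, its residual $z=z_S$, and $\tau=\tau(S)$. Call $\mathcal G$ *good* if

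$$f_0\in\mathcal O,\qquad |S|\le K,\qquad \|z-e'\|^2\le K_1,\qquad M/3\le\|e'\|^2\le3M.$$

By Lemma A.1, we can choose $K_1\lesssim k$ so that $\mathcal A_j$ implies that $\mathcal G$ is good. Assume from now on that it is.

Write $s=h_j^Tz$ and

$$h_j=h(s)=\frac{s\,z}{\|z\|^2}+\sqrt{1-\frac{s^2}{\|z\|^2}}\ \omega,$$

where $\omega$ is a unit vector orthogonal to $z$. Given $(\mathcal G,\omega)$, the density of $s$ is proportional to

$$(1-s^2/\|z\|^2)^{(M-3)/2}\exp\big(x_jh(s)^Te'\big).$$

For $|s|\le3\sqrt\ell$ we have $\|h'(s)\|\le C/\sqrt M$, so the logarithmic derivative of this density is $O(\sqrt\ell)$. The density therefore varies by a factor at most 2 on each of the two intervals $\pm[\tau-2\epsilon,\tau+\epsilon]$.

*Competitors containing $j$.* Let $\mathcal F$ be the family of sets $B\not\ni j$ with $|B|\le K$ and $\|z_B-z\|^2+\mathcal C(B)-\mathcal C(S)\le K_2$. It is determined by $\mathcal G$. On $\Omega$, a near-minimizer $S'\ni j$ has $|x_j^{S'}|+\|z_{S'}-e\|\lesssim\sqrt k$. By (A.1), we can choose $K_2\lesssim k$ so that every such $S'$ satisfies $S'\setminus j\in\mathcal F$.

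For $B\in\mathcal F$ and a unit vector $h$, let $u=\max\{h^TG_Bh,1/2\}$. Let $\pi_B(u)\ge1/6$ be the increment (A.2) evaluated at this $u$, and set

$$\tau_B(h)=\sqrt{2(\alpha+u)\big(\mathcal C(B)-\mathcal C(S)+\pi_B(u)\big)}\ \ge0.4.$$

On $\Omega$, the truncation of $u$ is inactive at $h=h_j$, by (A.4). Then (A.1) gives

$$\mathcal C(B\cup j)-\mathcal C(S)=\frac{\tau_B(h_j)^2-(h_j^Tz_B)^2}{2(\alpha+u)}. \tag{A.11}$$

The function $\Phi(h)=\max_{B\in\mathcal F}\{h^T(z_B-z)-\tau_B(h)\}$ has Lipschitz constant $\lesssim\sqrt k$ on the sphere. As $\tau_B$ is even,

$$g_\pm(s):=\max_{B\in\mathcal F}\{\pm h(s)^Tz_B-\tau_B(h(s))\}=\pm s+\Phi(\pm h(s)).$$

These functions have slopes $\pm1+o(1)$ for $|s|\le3\sqrt\ell$. On $\mathcal A_j$, (A.11) shows that $-10a\le\max\{g_+(s),g_-(s)\}\le0$. This confines $s$ to a set of length at most $40a$.

*Comparison with a longer interval.* Call $\omega$ *typical* if $|\Phi(\omega)-\Phi(-\omega)|\le1/10$. This difference is an odd Lipschitz function of $\omega$. By Lévy's inequality and (A.5), the event $\mathcal N_j$ that $\mathcal G$ is good and $\omega$ is not typical is negligible.

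Let $\omega$ be typical, and suppose that $\mathcal A_j$ occurs for some $s_1\in[\tau-\epsilon,\tau+\epsilon]$. For every $s\in(\tau-2\epsilon,\tau-\epsilon)$,

$$g_+(s)<g_+(s_1)\le0,\qquad g_-(s)\le g_+(s)-2s+\tfrac15<0.$$

The case $s_1<0$ is symmetric. Let $\mathcal A_j'$ be the event that $\mathcal G$ is good, $\tau-2\epsilon<|s|<\tau-\epsilon$, and both $g_\pm(s)$ are negative. Comparing lengths under the conditional density, and then integrating, gives

$$\mathbb P(\mathcal A_j)\le\frac{Ca}{\epsilon}\big(\mathbb P(\mathcal A_j')+\mathbb P(\mathcal N_j)\big).$$

On $\mathcal A_j'\cap\Omega$, no minimizer contains $j$, by (A.11). So $S$ is the global minimizer and $j$ is counted in (A.7). Step 1 and Lemma A.4 give $\sum_j\mathbb P(\mathcal A_j')\lesssim\epsilon^2M$, and (A.10) follows.

**Step 4: conclusion.** Return to $\mathcal C\in\{\mathcal J_\star,\mathcal M_0\}$, with minimizer $S$, and suppose that $\operatorname{mar}(\mathcal C)\le\delta$. Some $S'\neq S$ then satisfies $\mathcal C(S')-\mathcal C(S)\le\delta\sqrt{|S\triangle S'|}$. With probability at least $e^{-1/2}$ over $(\xi,\xi')$, it beats $S$ for some $\theta$. In that case a tie occurs. Indeed, without ties one support would minimize every $\mathcal C^{f_\theta}$. It would then minimize $\mathcal C=\frac12(\mathcal C^{f_0}+\mathcal C^{f_\pi})$, and so it would be $S$.

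Call an ordered pair $(S,S')$ of distinct supports *soft* if $\Omega$ holds, both sizes are at most $K$, and at least $t/4$ indices of $(S'\setminus S)\cap\mathcal W$ satisfy (A.9), where $t=|S\triangle S'|$. This property depends only on $(H,e)$. By Lemma A.4 and Step 2, outside a negligible event every tie comes from a soft pair and has $f_\theta\in\mathcal O$. Apply Lemma A.3 given $(H,e)$, with $\mathcal U=\mathcal O$, and then Fatou's lemma:

$$\mathbb P(\operatorname{mar}(\mathcal C)\le\delta)\le\frac1M+C\delta\liminf_{a\to0}\frac1a\,\mathbb E\sum_{(S,S')\text{ soft}}\sqrt t\ \mathbb 1_{\mathcal T_a(S,S')}.$$

The events $\mathcal T_a(S,S')$ are disjoint. Group the pairs according to $n/2<t\le n$, where $n\le4K$ is a power of two. If $\mathcal T_a$ occurs for a soft pair of this group, then at least $n/8$ of the events $\mathcal A_j(a,\epsilon_n)$ occur. By (A.10), the group contributes $\lesssim\sqrt n\cdot n^{-1}\cdot a\epsilon_nM\lesssim a\sqrt M$ to the expectation. There are $O(\ell)$ groups, and the lemma follows. ∎

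### Appendix A.4. Proof of Lemma 3.2

We fix $e$ and view $H$ as a point in a product of spheres, with $y=Hx+e$. A tangent vector field $V$ is an $M\times N$ matrix, and $\partial_V$ denotes the derivative along it. Let $W=\mathcal M_0-\mathcal J_\star$ and $\delta=\delta_\star$.

**Step 1: the increments of $W$ are divergences.** Let $|B|=m\le K$, $j\notin B$ and $u=h_j^TG_Bh_j$. Then

$$W(B\cup j)-W(B)=\tfrac12\log\frac{\alpha+u}{\alpha+\eta(B)}+\tfrac12\log\frac{\alpha+\eta(B)}{\alpha+\eta_m}. \tag{A.12}$$

Let $v_{B,j}$ be the field whose only nonzero column is the $j$th, equal to $G_Bh_j-uh_j$. It is half the spherical gradient of $u$ in $h_j$. Since $u-\eta(B)$ is a spherical harmonic of degree two, with eigenvalue $-2M$, any smooth $g$ satisfies

$$\operatorname{div}\big(g(u)v_{B,j}\big)=Mg(u)(\eta(B)-u)+2g'(u)\|v_{B,j}\|^2,\qquad \|v_{B,j}\|^2\le u. \tag{A.13}$$

Let $\gamma(u,u')=\frac12\int_0^1(\alpha+su+(1-s)u')^{-1}ds$, so that $(u-u')\gamma(u,u')=\frac12\log\frac{\alpha+u}{\alpha+u'}$. Define

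$$Z_{B,j}=-\frac1M\,\gamma(u,\eta(B))\,v_{B,j}.$$

On $\Omega$, both $u$ and $\eta(B)$ are at least $1/2$. So $\operatorname{div}Z_{B,j}$ equals the first term of (A.12) up to $O(1/M)$.

For the second term, write $\eta=\eta(B)$ and $u_i=h_i^TG_{B\setminus i}h_i$, and let

$$X_B=\sum_{i\in B}\frac{\alpha}{\alpha+u_i}\,v_{B\setminus i,i}.$$

By (A.1), $G_Bh_i=\frac{\alpha}{\alpha+u_i}G_{B\setminus i}h_i$. Hence the $i$th column of $X_B$ is $G_Bh_i-(h_i^TG_Bh_i)h_i$, and $\|X_B\|\le2\|H_B\|$. The same relation gives

$$\sum_{i\in B}\frac{u_i}{\alpha+u_i}=\operatorname{tr}(\alpha^{-1}G_BH_BH_B^T)=M(1-\eta).$$

Using (A.13) and $|\eta(B\setminus i)-\eta|\le1/M$, we obtain

$$\operatorname{div}X_B=M^2\Big[\frac mM\eta-(\alpha+\eta)(1-\eta)\Big]+O(m)=M^2(\eta-\eta_m)\Big(\eta+\frac{\alpha}{\eta_m}\Big)+O(m).$$

The last equality is where (3) is used. We therefore define

$$Y_B=\frac{\gamma(\eta,\eta_m)}{M^2(\eta+\alpha/\eta_m)}\,X_B.$$

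From $\operatorname{tr}G_B=M-m+\alpha\operatorname{tr}(\alpha I+H_B^TH_B)^{-1}$, we get $\partial_{X_B}\eta=O(m/M)$ on $\Omega$. Thus, on $\Omega$, $\operatorname{div}Y_B$ equals the second term of (A.12) up to $O(m/M^2)$.

Now fix $S\ne S'$ of size at most $K$. Write $S_0=S\cap S'$, $T_1=S\setminus S'$, $T_2=S'\setminus S$, $T=T_1\cup T_2$ and $t=|T|$. For $j\in T_i$, let $B_j$ consist of $S_0$ and the elements of $T_i$ smaller than $j$. With the sign $+$ on $T_1$ and $-$ on $T_2$, set

$$Z=\sum_{j\in T}\pm Z_{B_j,j},\qquad Y=\sum_{j\in T}\pm Y_{B_j},\qquad V=Z+Y.$$

These fields are smooth everywhere. By telescoping, on $\Omega$,

$$\operatorname{div}V=W(S)-W(S')+O(t/M),\qquad \|Y\|\le Ct/M^2. \tag{A.14}$$

**Step 2: $V$ has little effect on the margins.** Let $\Omega'$ be the event on which $\Omega$ and the conclusions of Lemmas A.2 and A.4 hold for both criteria, with zero linear term. Its complement is negligible.

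Assume that $\Omega'$ holds and that $(S,S')=(S^\star,S^{\mathcal M})$. Let $\mathcal C$ be either criterion, $\hat S$ its minimizer, and $S''$ another near-minimizer. With $t'=|\hat S\triangle S''|$, we claim that

$$\big|\partial_V[\mathcal C(S'')-\mathcal C(\hat S)]\big|\lesssim\frac{\varrho\sqrt{tt'}}{M}. \tag{A.15}$$

We first estimate $Z$. For $i\in\{1,2\}$, write $\alpha I+H_{T_i}^TG_{S_0}H_{T_i}=(1+\alpha)(I+\Xi)$. Then $\|\Xi\|\lesssim\varrho$ by (A.4). By (A.1), the matrix with columns $G_{B_j}h_j$, $j\in T_i$, equals $G_{S_0}H_{T_i}(I+\Theta)$, where $\Theta$ is strictly upper triangular and $(I+\Xi)(I+\Theta)$ is lower triangular.

Thus $-\Theta$ is the strictly upper part of $\Xi+\Xi\Theta$. Taking this part multiplies the operator norm by at most $\lceil\log_2t\rceil$, as a dyadic block decomposition shows. Hence $\|\Theta\|\lesssim\varrho$.

Up to a bounded scalar factor on each column, the columns of $MZ$ indexed by $T_i$ form the matrix

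$$P_{S_0}H_{T_i}-G_{S_0}H_{T_i}\Theta-H_{T_i}\operatorname{Diag}\big[h_j^TP_{B_j}h_j\big].$$

By (A.4), its norm is $\lesssim\varrho$. On $\Omega$ we also have $\|P_{S_0}G_{S_0}\|\le2\alpha$, so

$$\|P_{S_0}z_{S_0}\|\le2\alpha(\|Hx\|+\|\Pi_{S_0}e\|)\lesssim\sqrt k.$$

Applying (R1) to $S$ and $S'$ gives $\|H_T^TP_{S_0}z_{S_0}\|\lesssim\varrho\sqrt t$. Lemma A.1(ii) bounds $\|H_T^Tz_{S_0}\|$ and $\|z_{\hat S}-z_{S_0}\|$ by $\tilde O(\sqrt t)$. Altogether,

$$\|Z\|\lesssim\varrho/M,\qquad \|Z^Tz_{\hat S}\|\lesssim\varrho\sqrt t/M. \tag{A.16}$$

Next, $\partial_VE(B)=z_B^TV(x-x^B)$ for every $B$. Therefore

$$\partial_V[E(S'')-E(\hat S)]=(z_{S''}-z_{\hat S})^TV(x-x^{S''})-z_{\hat S}^TV(x^{S''}-x^{\hat S}).$$

The vectors $z_{S''}-z_{\hat S}$ and $x^{S''}-x^{\hat S}$ have norm $\lesssim\sqrt{t'}$, by Lemma A.1(ii). The nonzero columns of $Z$ lie in $T$, and $\|(x-x^{S''})_T\|\lesssim\sqrt t$ by Lemma A.2. By (A.16), the contribution of $Z$ obeys (A.15). The contribution of $Y$ is $\lesssim\|Y\|\sqrt{t'M}$, which obeys (A.15) since $t\lesssim k$.

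Finally, the Euclidean gradient of $D(B)$ is $\alpha^{-1}G_BH\operatorname{Diag}[\mathbf 1_B]$. Its nonzero block is $H_B(\alpha I+H_B^TH_B)^{-1}$, of norm at most 2. The gradients at $S''$ and $\hat S$ differ by a matrix of rank at most $2t'$. Hence

$$\big|\partial_V[D(S'')-D(\hat S)]\big|\le C\big(\sqrt{tt'}\,\|Z\|+t'\|Y\|\big).$$

This also obeys (A.15), since $t,t'\le2K$, and the claim is proved.

**Step 3: integration by parts.** For $S\ne S'$ of size at most $K$, define

$$\psi_{S,S'}=\chi\Big(\delta^{-1}\min\{\operatorname{mar}_{\mathcal J_\star}(S),\operatorname{mar}_{\mathcal M_0}(S')\}\Big),\qquad \chi(s)=\min\{1,(s-1)_+\}.$$

This function is Lipschitz in $H$, and it vanishes unless $(S,S')=(S^\star,S^{\mathcal M})$. The divergence theorem, followed by an average over $e$, gives

$$\mathbb E\sum_{S\ne S'}\frac{\psi_{S,S'}\operatorname{div}V}{\sqrt t}=-\mathbb E\sum_{S\ne S'}\frac{\partial_V\psi_{S,S'}}{\sqrt t}, \tag{A.17}$$

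where $V$ and $t$ depend on the pair. Almost everywhere, each sum has at most one nonzero term.

Every matrix or scalar inverted in the explicit formulas above is bounded below by $\alpha$, by $1/2$ or by $1/M$. Consequently, both sums are bounded by $(2MN/\alpha)^{C_3}(1+\|e\|^2)$, with a numerical $C_3$ that does not depend on $A$. For $A$ large, Cauchy-Schwarz shows that the complement of $\Omega'$ contributes at most $M^{-2}$ to each side of (A.17).

Where $\psi_{S,S'}>0$, we have

$$W(S)-W(S')=[\mathcal M_0(S)-\mathcal M_0(S')]+[\mathcal J_\star(S')-\mathcal J_\star(S)]\ge2\delta\sqrt t.$$

Since $t/M=o(1)\,\delta\sqrt t$, (A.14) gives $\operatorname{div}V\ge\delta\sqrt t$ there, on $\Omega'$. Let $\mathcal E$ be the event that one of the two margins is at most $2\delta$. The left side of (A.17) is then at least

$$\delta\,\mathbb P(\{S^\star\ne S^{\mathcal M}\}\cap\mathcal E^c\cap\Omega')-M^{-2}.$$

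On the right side, the derivative vanishes almost everywhere outside $\{0<\psi_{S,S'}<1\}$, which is contained in $\mathcal E$. At almost every point of that set,

$$\partial_V\psi_{S,S'}=\frac{\partial_V[\mathcal C(S'')-\mathcal C(\hat S)]}{\delta\sqrt{t'}}$$

for a criterion $\mathcal C$ and a support $S''$ with $\mathcal C(S'')-\mathcal C(\hat S)\le2\delta\sqrt{t'}$. On $\Omega'$, this gap is at most $|S''|+1$, so Lemma A.1(i) gives $|S''|\le K$. Then $2\delta\sqrt{t'}\le1$, and (A.15) applies. We conclude that

$$\mathbb P(\{S^\star\ne S^{\mathcal M}\}\cap\mathcal E^c\cap\Omega')\lesssim\frac{\varrho}{M\delta^2}\,\mathbb P(\mathcal E)+\frac1M.$$

As $M\delta^2=\varrho$, the lemma is proved. ∎

### Appendix A.5. Proof of Proposition 2.2

Work on the event where (5), $\Omega$ and the conclusions of Lemma A.2 for $\mathcal M_0$ hold. Let $S=S^{\mathcal M}$, and set

$$b_j=x_j+h_j^Te,\qquad \varphi_j(w)=\tfrac12(b_j-w)^2+\tfrac\alpha2w^2,\qquad g_j=\varphi_j(0)-\min\varphi_j=\frac{b_j^2}{2(1+\alpha)}.$$

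By (A.4), the increments (A.2) equal $\kappa_0+o(1)$ when $|B|\le K$. Hence

$$\mathcal M_0(S)\ge F_j(y-x_j^Sh_j)+\tfrac\alpha2(x_j^S)^2+\kappa_0\mathbb 1_{j\in S}+o(1).$$

By optimality, $\mathcal M_0(S)$ is at most $F_j(y)$. For every $w$, it is also at most $F_j(y-wh_j)+\frac\alpha2w^2+\kappa_0+o(1)$. When $|b_j|\le3\sqrt\ell$, the expansion (A.6) turns these inequalities into

$$\varphi_j(x_j^S)+\kappa_0\mathbb 1_{j\in S}\le\min\{\varphi_j(0),\ \min\varphi_j+\kappa_0\}+o(1).$$

We use two cases.

- If $x_j\ne0$ and $g_j\le\kappa_0-1/20$, then $j\notin S$. So $S$ is not the true support.
- If $\kappa_0+1/20\le g_j\le\kappa_0+1/10$, then $j\in S$ and $|x_j^S-b_j/(1+\alpha)|\le1/\ell$. By (A.1),
$$E(S\setminus j)-E(S)\le\tfrac12(1+\alpha)(x_j^S)^2<\kappa_0+\tfrac15.$$
Since $L\ge\operatorname{tr}(HH^T)/M\ge2$, we have $\kappa(\lambda)\ge\kappa_0+\frac12\log\frac32>\kappa_0+\frac15$. Removing $j$ thus strictly decreases $\mathcal J_0(\cdot\,;\kappa(\lambda))$.

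It remains to show that both cases occur. Condition on $(H,e)$ with $\max_j|h_j^Te|\le C\sqrt\ell$. Since $\frac12\log2\le\kappa_0\le\ell$, each case holds for all nonzero $x_j$ in an interval of length at least $c/\sqrt\ell$, contained in $[-C\sqrt\ell,C\sqrt\ell]$. Because $\alpha\ell\le1$, the density of $r_j$ is at least $c\sqrt\alpha$ on this range. The $x_j$ are independent, so each case occurs for some $j$, except with probability at most $\exp(-ck\sqrt{\alpha/\ell})$. ∎
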